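\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Bool}{\{0,1\}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\gen}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Second order languages with constants are solved by path consistency unless they define a triangle or a net.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $\Gamma$ be a language of unary and binary constraints on a finite set that contains all constants. The paper shows that path consistency solves $\CSP(\Gamma)$ unless $\Gamma$ primitively positively defines, on a subset of its own domain, a complete tripartite graph (a triangle) or the three parallel classes of the addition table of an abelian group (a net). It follows that path consistency decides all instances over the definable binary relations as soon as it decides those with four variables. The triangle alone marks the NP-complete side of the CSP dichotomy. If $\Gamma$ has a Maltsev polymorphism, then it has a majority polymorphism exactly when it defines no net.
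\end{abstract}

\section{Introduction}

Some tractable constraint satisfaction problems (CSP) are solved by a simple local method, path consistency, while others need a generalization of Gaussian elimination. For second order languages, whose constraints involve at most two variables, several results say that the simple method is enough. Vodolazskiy \cite{vod} showed that a conservative second order language with a Maltsev polymorphism has a majority polymorphism, and gave a formula for it. Kazda \cite{malDi} had obtained a majority polymorphism for Maltsev digraphs. Hell and Rafiey \cite{hr} proved that list homomorphism problems for digraphs are NP-complete or solvable by local consistency. Kazda \cite{kazda} extended this to second order languages that contain all subsets with at most three elements, and gave a four-element example showing that the extension fails without that hypothesis.

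We determine the exact extent of this phenomenon. Let $\Gamma$ be a second order language on a finite set $X$ that contains all one-element subsets. Every second order CSP is polynomially equivalent to one of this kind \cite{bjk}. We prove the following, where ``definable'' means primitively positively definable from $\Gamma$.
\begin{itemize}
\item Path consistency solves $\CSP(\Gamma)$ unless some subset of $X$ carries a definable \emph{triangle}, which encodes $3$-colouring, or a definable \emph{net}, which encodes linear equations. Equivalently, it solves $\CSP(\Gamma)$ if and only if it decides the instances with \emph{four variables} over the definable relations (Theorem~\ref{mainTheorem}).
\item $\Gamma$ lies on the NP-complete side of the CSP dichotomy exactly when it has a triangle. A third configuration, the \emph{fork}, plays the same role for the ability to express Horn clauses (Theorem~\ref{localTheorem}).
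\item If $\Gamma$ has a Maltsev polymorphism, then it has a majority polymorphism exactly when it has no net (Theorem~\ref{maltsevTheorem}).
\end{itemize}
The configurations can be found on sets generated by three elements, so the theorems of \cite{vod} and \cite{kazda} are special cases. We also obtain a polynomial test of whether a given idempotent operator guarantees that path consistency works, and a lower bound for all intractable second order CSPs under the Strong Exponential Time Hypothesis. A final example answers a question from \cite{kazda}.

The general criteria for local consistency \cite{bk,barto} and for tractability \cite{bulatov,zhuk} are used here and are not reproved. Their obstructions are witnessed by ternary relations, or by binary relations between \emph{pairs} of elements. The new point is that for second order languages binary relations between single elements are enough. This fails for ternary languages, since a two-element domain has no room for any of the three configurations.

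The closest earlier argument is Kazda's \cite{kazda}, which also starts from a minimal definition of a ternary relation. He shrinks the domains of the variables by means of conservativity. We shrink the set of solutions instead, as one does for Frattini covers of groups. The triangle is a counterpart of the asteroidal triples of \cite{hr} and of the reductions from $3$-colouring for undirected graphs \cite{hn}. The use of the Chinese remainder property in Theorem~\ref{maltsevTheorem} goes back to Pixley \cite{pixley}.

\section{Main definitions}

Throughout, $X$ is a finite set.

\begin{definition}
A second order language is a set $\Gamma$ of unary and binary relations on $X$. It is $k$-conservative if it contains all nonempty subsets of $X$ with at most $k$ elements. It has constants if it is $1$-conservative. The problem $\CSP(\Gamma)$ asks whether a given conjunction of constraints from $\Gamma$ is satisfiable. A relation is definable if it can be expressed by relations of $\Gamma$, equality, conjunction and existential quantifiers.
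\end{definition}

\begin{definition}
An operator $f:X^n\to X$ is a polymorphism of $\Gamma$ if, applied coordinatewise, it preserves every relation of $\Gamma$. It is idempotent if $f(a,\dots,a)=a$ for all $a$. A ternary operator is Maltsev if $f(a,a,b)=f(b,a,a)=b$ for all $a,b$, and is a majority operator if $f(a,a,b)=f(a,b,a)=f(b,a,a)=a$ for all $a,b$.
\end{definition}

All polymorphisms of a language with constants are idempotent.

\begin{definition}
A subset of a power of $X$ is closed if all polymorphisms preserve it. The least closed set $\gen{Y}$ containing $Y$ is said to be generated by $Y$. It consists of the values of polymorphisms on elements of $Y$.
\end{definition}

\begin{definition}
A section of $\Gamma$ is a set $Q$ with $|Q|\ge2$, together with a map $h$ from a closed set $C\subseteq X$ onto $Q$ whose kernel $\{(a,b):h(a)=h(b)\}$ is closed. Each polymorphism $f$ then induces an operator $f^Q$ on $Q$. Closed subsets of $Q^n$ are those preserved by all induced operators. The section is
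\begin{itemize}
\item trivial if $Q=\Bool$ and every $f^Q$ is a projection;
\item conjunctive if $Q=\Bool$ and every $f^Q$ is the conjunction of one or more of its arguments;
\item affine if $Q$ is a simple module over a ring with unit, and the induced operators are exactly the maps $\sum\lambda_iq_i$ with $\sum\lambda_i=1$.
\end{itemize}
\end{definition}

For an affine section, the nonempty closed subsets of $Q^n$ are the cosets of submodules.

\begin{definition}
Let $B\subseteq X$ be definable.
\begin{itemize}
\item A triangle on $B$ is a partition of $B$ into three nonempty blocks such that the relation ``$a$ and $b$ lie in different blocks'' is definable.
\item A net on $B$ over an abelian group $Q\ne0$ consists of maps $g_1,g_2,g_3:B\to Q$ with definable kernels such that $(g_1,g_2,g_3)$ maps $B$ onto
$$\{(q_1,q_2,q_3)\in Q^3: q_1+q_2+q_3=0\}.$$
\item A fork on $B$ consists of disjoint nonempty sets $T,A_1,A_2\subseteq B$ such that the following two relations are definable:
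$$F_i=\{(a,b)\in B^2: a\in T\Rightarrow b\in T\cup A_i\},\qquad i=1,2.$$
\item A diamond on $B$ consists of three distinct definable equivalence relations on $B$ whose three pairwise intersections coincide and whose three pairwise joins coincide.
\end{itemize}
The language has one of these configurations if some definable $B\subseteq X$ carries it.
\end{definition}

\begin{definition}
Write a second order instance as a family of relations $R_{xy}=R_{yx}^{-1}$, one for each pair of variables. Here $R_{xx}$ is a subset of the diagonal that records the constraints on $x$ alone. Path consistency repeats the replacement
$$R_{xy}\leftarrow R_{xy}\cap(R_{xz}\circ R_{zy})$$
for all $x,y,z$, not necessarily distinct, until nothing changes. It decides a class of instances if it produces an empty relation on every unsatisfiable instance of the class.
\end{definition}

A problem has \emph{bounded width} if it is decided by the analogous procedure on sets of some fixed number of variables; see \cite{bk}. We use three known facts about a second order language $\Gamma$ with constants.
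\begin{itemize}
\item[(K1)] A nonempty relation is definable if and only if it is closed \cite{geiger,bkkr}.
\item[(K2)] $\CSP(\Gamma)$ has bounded width if and only if $\Gamma$ has no trivial and no affine section \cite{lz,val,bk}. In that case path consistency decides all instances over the definable unary and binary relations \cite{barto}. In that case, too, the definable equivalence relations on each definable set satisfy the following law \cite[Theorem 9.10]{hm}:
$$\alpha\cap\beta=\alpha\cap\gamma\ \Rightarrow\ \alpha\cap(\beta\vee\gamma)=\alpha\cap\beta.$$
\item[(K3)] $\CSP(\Gamma)$ is NP-complete if $\Gamma$ has a trivial section \cite{bjk}, and is in P otherwise \cite{bulatov,zhuk}.
\end{itemize}

\section{The result}

In this section $\Gamma$ is a second order language with constants. The first lemma is where the restriction on arity enters.

\begin{lemma}\label{frameLemma}
Let $h:C\to Q$ be a section and let $L\subseteq Q^3$ be closed and nonempty. There are a finite set $V$, elements $u_1,u_2,u_3\in V$ and a closed set $S\subseteq X^V$ such that the map
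$$\varphi(s)=\bigl(h(s_{u_1}),h(s_{u_2}),h(s_{u_3})\bigr)$$
is defined on $S$ and has the following properties.
\begin{itemize}
\item[(S1)] $\varphi(S)=L$.
\item[(S2)] If $Y\subseteq S$ and $\varphi(Y)$ generates $L$, then $Y$ generates $S$.
\item[(S3)] Let $r\in X^V$. If for all $x,y\in V$ some $s\in S$ has $s_x=r_x$ and $s_y=r_y$, then $\varphi(r)\in L$.
\end{itemize}
\end{lemma}
\begin{proof}
The preimage of $L$ in $C^3$ is closed, so by (K1) it has a definition with free variables $u_1,u_2,u_3$. Let $V$ be the set of all variables of this definition. Let $S_0\subseteq X^V$ be the set of assignments that satisfy its quantifier-free part. Then $S_0$ is closed and $\varphi(S_0)=L$. Choose a closed $S\subseteq S_0$ that is minimal subject to $\varphi(S)=L$.

If $\varphi(Y)$ generates $L$, then $\varphi(\gen Y)=L$, and minimality gives (S2). Every conjunct of the definition has at most two variables. Hence a tuple $r$ as in (S3) lies in $S_0$.
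\end{proof}

We say that $s\in S$ lies \emph{over} $\varphi(s)$. For $x,y\in V$ put
$$B_x=\{s_x:s\in S\},\quad S[x,c]=\{s\in S:s_x=c\},\quad N_{xy}(c)=\{s_y:s\in S[x,c]\}.$$
All these sets are closed, because polymorphisms are idempotent. The $y$-coordinates of a generating set of $S$ generate $B_y$. We record two further observations.
\begin{itemize}
\item[(S4)] If $N_{xy}(c)$ contains a generating set of $B_y$, then $N_{xy}(c)=B_y$.
\item[(S5)] If $\rho\subseteq L^2$ is closed and nonempty, then the relation
$$\{(s_x,s'_x): s,s'\in S,\ (\varphi(s),\varphi(s'))\in\rho\}$$
is closed, and hence definable.
\end{itemize}
The next three proofs follow one plan. If no $B_x$ carries the desired configuration, we split $V$ into parts and use a different element of $S$ on each part. The resulting tuple contradicts (S3).

\begin{lemma}\label{triangleLemma}
If $\Gamma$ has a trivial section, then it has a triangle on a set $\gen{a_1,a_2,a_3}$, with one generator in each block.
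\end{lemma}
\begin{proof}
Every subset of a power of the trivial section is closed. Apply Lemma~\ref{frameLemma} to $L=\{e_1,e_2,e_3\}$, the set of unit vectors in $\Bool^3$. Indices are taken modulo $3$. Put
$$T_x^i=\{s_x: s\in S,\ \varphi(s)=e_i\}.$$
By (S2), any three elements lying over $e_1,e_2,e_3$ generate $S$.

We first show that $T^i_x$ and $T^j_x$ are equal or disjoint. Let $\{i,j,k\}=\{1,2,3\}$, and let $s,s',s''$ lie over $e_i,e_j,e_k$, with $s_x=s'_x$. Any $t$ over $e_i$ equals $f(s,s',s'')$ for some polymorphism $f$, and $f^Q$ must be the first projection. Then $f(s',s',s'')$ lies over $e_j$ and has the same $x$-coordinate as $t$. Thus $T^i_x\subseteq T^j_x$, and the reverse inclusion is symmetric.

Suppose that $T^1_x,T^2_x,T^3_x$ are pairwise disjoint for some $x$. By (S5), applied to the disequality relation on $L$, they form a triangle on $B_x$. The set $B_x$ is generated by one element from each block, so we are done.

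Otherwise assign to each $x\in V$ a type $i$ such that $T_x^{i+1}=T_x^{i+2}$. We claim that
\begin{equation}\label{triangleEq}
N_{xy}(c)=B_y\quad\text{if $x$ has type $i$, $y$ has type $j\ne i$, and $c\in T_x^{i+1}$.}
\end{equation}
Let $k$ be the remaining index. Since $c\in T_x^j=T_x^k$, there are $s^j,s^k\in S[x,c]$ over $e_j,e_k$. Since $T_y^i=T_y^k$, there is $s^i$ over $e_i$ with $s^i_y=s^k_y$. These three tuples generate $S$, so the two values $s^j_y,s^k_y$ generate $B_y$. Both lie in $N_{xy}(c)$, and (S4) gives (\ref{triangleEq}).

Fix $t^1,t^2,t^3$ over $e_1,e_2,e_3$, and put $r_x=t_x^{i+1}$ for $x$ of type $i$. On two variables of the same type $i$, the tuple $r$ agrees with $t^{i+1}$. On two variables of different types it agrees with an element of $S$ by (\ref{triangleEq}). The variable $u_i$ has type $i$, because $h$ equals $1$ on $T_{u_i}^i$ and $0$ on the other two sets. Hence $\varphi(r)=(0,0,0)\notin L$, contrary to (S3).
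\end{proof}

\begin{lemma}\label{netLemma}
If $\Gamma$ has an affine section $Q$, then it has a net over the additive group of $Q$ on a set $\gen{a_1,a_2,a_3}$, with $g_i(a_j)=g_i(a_k)$ whenever $\{i,j,k\}=\{1,2,3\}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{frameLemma} to $L=\{(q_1,q_2,q_3):q_1+q_2+q_3=0\}$. This module is isomorphic to $Q^2$ and has length two. Therefore any two distinct nonzero submodules of $L$ have sum $L$. Fix a nonzero $q\in Q$. The triples
\begin{equation}\label{generatorsEq}
(0,0,0),\quad (q,-q,0),\quad (q,0,-q)
\end{equation}
generate $L$. Fix also a polymorphism $m$ that induces $q_1-q_2+q_3$ on $Q$.

Consider one variable $x$. For $c\in B_x$ the set $\varphi(S[x,c])$ is a coset of a submodule $K(c)$ of $L$. We show that $K(c)$ does not depend on $c$. If a polymorphism $f$ induces $\sum\lambda_iq_i$, then applying $f$ to elements of the sets $S[x,c_i]$ gives
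\begin{equation}\label{kernelEq}
K(f(c_1,\dots,c_n))\supseteq\Bigl\{\sum\lambda_ik_i: k_i\in K(c_i)\Bigr\}.
\end{equation}
In particular $K(m(c,c,c'))\supseteq K(c)+K(c')$. So a largest one among the modules $K(c)$ contains all the others. Call it $K_x$, and let
$$S'=\{s\in S:K(s_x)=K_x\}.$$
Taking all $k_i$ equal in (\ref{kernelEq}) shows that $S'$ is closed. If $t\in S'$ and $s\in S$, then $m(t,t,s)$ belongs to $S'$ and lies over $\varphi(s)$. Thus $\varphi(S')=L$, and $S'=S$ by (S2). So $K(c)=K_x$ for every $c\in B_x$.

Suppose that $K_x=0$ for some $x$. Then $s_x$ determines $\varphi(s)$, which gives a map $(g_1,g_2,g_3)$ from $B_x$ onto $L$. The kernels of the $g_i$ are definable by (S5), so this is a net. The $x$-coordinates of three elements over the triples (\ref{generatorsEq}) are the required generators.

Otherwise all $K_x$ are nonzero. We claim that
\begin{equation}\label{netEq}
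N_{xy}(c)=B_y\quad\text{if $K_x\ne K_y$ and $c\in B_x$.}
\end{equation}
Choose $s\in S[x,c]$ and put $Y=S[x,c]\cup S[y,s_y]$. Then
$$\varphi(Y)=(\varphi(s)+K_x)\cup(\varphi(s)+K_y).$$
This set generates $L$, because $K_x+K_y=L$. Hence $Y$ generates $S$. The $y$-coordinate of every element of $Y$ lies in $N_{xy}(c)$, and (S4) gives (\ref{netEq}).

The module $K_{u_i}$ is contained in the simple module $\{\ell\in L:\ell_i=0\}$, and is therefore equal to it. So $K_{u_1},K_{u_2},K_{u_3}$ are distinct. Take $s$ over $(0,0,0)$ and $s'$ over $(q,-q,0)$. Put $r_x=s'_x$ if $K_x=K_{u_1}$, and $r_x=s_x$ otherwise. By (\ref{netEq}), $r$ satisfies the hypothesis of (S3). But $\varphi(r)=(q,0,0)\notin L$.
\end{proof}

\begin{lemma}\label{forkLemma}
If $\Gamma$ has a conjunctive section, then it has a fork on a set generated by three elements.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{frameLemma} to the set $L$ generated by $111$, $100$ and $010$. Its only other possible element is $000$. Let $T_x$, $A_x$ and $A'_x$ be the sets of $x$-coordinates of the elements over $111$, $100$ and $010$ respectively. Put
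$$U_x=\{s_x: s\in S,\ \varphi(s)\ne111\}.$$
By (S2), one element from each of $T_x,A_x,A'_x$ always gives a generating set of $B_x$. Let $W=\{x\in V:T_x\cap U_x=\emptyset\}$.

Suppose that $A_x\cap A'_x=\emptyset$ for some $x\in W$. Conjunctions are monotone, so the relations $\{(\ell,\ell')\in L^2:\ell_3\le\ell'_i\}$, $i=1,2$, are closed. By (S5) they yield the definable relations
$$a\in T_x\Rightarrow b\in T_x\cup A_x\qquad\text{and}\qquad a\in T_x\Rightarrow b\in T_x\cup A'_x$$
on $B_x$. This is a fork.

Otherwise $A_x\cap A'_x\ne\emptyset$ for every $x\in W$. For such an $x$, the set $B_x$ is generated by an element of $T_x$ and an element of $A_x\cap A'_x$. The sets $T_x\cup A_x$ and $T_x\cup A'_x$ are closed, being projections of the closed sets $\{s\in S:\varphi(s)_i=1\}$, $i=1,2$. So both equal $B_x$, and $A_x=A'_x=U_x$. Consequently, for $x\in W$, any element of $T_x$ and any element of $U_x$ together generate $B_x$.

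Next we show that $T_y\subseteq U_y$ for $y\notin W$. Choose $s$ over $111$ and $s'$ not over $111$, with $s_y=s'_y$. Choose $t,t'$ over $100,010$. Every element over $111$ has the form $f(s,t,t')$. Here $f^Q(1,0,0)=1$, so $f^Q$ is the first projection. The tuple $f(s',t,t')$ has the same $y$-coordinate and lies over $\varphi(s')\ne111$, as required.

Now let $x\in W$, $y\notin W$ and $c\in T_y$. Since $c\in T_y\cap U_y$, the set $N_{yx}(c)$ meets both $T_x$ and $U_x$. By (S4) it equals $B_x$. Let $r$ agree on $W$ with a fixed element over $100$, and outside $W$ with a fixed element over $111$. Then $r$ satisfies the hypothesis of (S3).

The map $h$ separates $T_{u_3}$ from $U_{u_3}$, so $u_3\in W$. For $x=u_1,u_2$ it separates $A_x$ from $A'_x$, so $u_1,u_2\notin W$. Hence $\varphi(r)=110\notin L$, a contradiction.
\end{proof}

The next two lemmas go in the opposite direction.

\begin{lemma}\label{converseLemma}
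A triangle gives a trivial section, and a fork gives a conjunctive section. In a net over $Q$, every polymorphism induces the same operator on $Q$ through $g_1$, $g_2$ and $g_3$, and this operator is additive.
\end{lemma}
\begin{proof}
Let $D$ be the relation of a triangle. The formula
$$\exists z,w\ \ D(z,w)\wedge D(a,z)\wedge D(a,w)\wedge D(b,z)\wedge D(b,w)$$
says that $a,b$ lie in one block. So the blocks form a section. Its induced operators are idempotent and preserve disequality on three elements. Such operators are projections \cite{gl}. Any two of the blocks therefore give a trivial section.

Given a fork, let $h:B\to\Bool$ be the indicator of $T$. The relation $I=F_1\cap F_2$ says that $h(a)\le h(b)$. So the kernel $I\cap I^{-1}$ of $h$ is definable. The formula
$$\exists w\ \ F_1(a,w)\wedge F_2(b,w)\wedge I(w,c)$$
says that $h(a)\wedge h(b)\le h(c)$. Thus each induced operator is monotone, and the set of tuples that it sends to $1$ is closed under conjunction. Being idempotent, it is a conjunction of one or more arguments.

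Given a net, let an $n$-ary polymorphism induce $f_i$ through $g_i$. Then $f_i(0)=0$, and
$$f_1(a)+f_2(b)+f_3(-a-b)=0\qquad\text{for all } a,b\in Q^n.$$
Setting $a$ or $b$ to zero gives $f_1(a)=f_2(a)=-f_3(-a)$. The identity now reads $f_1(a)+f_1(b)=f_1(a+b)$, and it follows that $f_3=f_1$.
\end{proof}

\begin{lemma}\label{fourLemma}
If $\Gamma$ has a triangle or a net, then it has a diamond. Moreover, some unsatisfiable instance with four variables and definable constraints is not refuted by path consistency.
\end{lemma}
\begin{proof}
Polymorphisms act as projections on the blocks of a triangle. So the three equivalence relations obtained by merging two blocks are definable, and they form a diamond. Restrict four variables to $B$ and require them to lie in pairwise different blocks. This instance is unsatisfiable, and path consistency does not change it.

In a net, any two of the values $g_1(a),g_2(a),g_3(a)$ can be prescribed freely, and they determine the third. Hence the three kernels form a diamond.

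Restrict four variables to $B$, and number the three perfect matchings on them by $1,2,3$. On a pair $xy$ from matching $i$ impose the constraint
$$g_i(x)+g_i(y)=c_{xy},$$
where exactly one of the six constants $c_{xy}\in Q$ is nonzero. An idempotent additive operator preserves the equation $q+q'=c$. So these constraints are definable by Lemma~\ref{converseLemma} and (K1).

The six left-hand sides add up to $\sum_x(g_1(x)+g_2(x)+g_3(x))=0$, so there is no solution. For distinct $x,y,z$, however, the pairs $xz$ and $yz$ belong to different matchings. Any values of $x$ and $y$ in $B$ can therefore be completed by a value of $z$ that satisfies both of these constraints. So path consistency changes nothing.
\end{proof}

\begin{theorem}\label{localTheorem}
Let $\Gamma$ be a second order language with constants on a finite set $X$.
\begin{itemize}
\item[(a)] $\Gamma$ has a trivial section if and only if it has a triangle. Thus $\CSP(\Gamma)$ is NP-complete if $\Gamma$ has a triangle, and is in P otherwise.
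\item[(b)] If $\Gamma$ has an affine section $Q$, then it has a net over $Q$. In particular $|X|\ge|Q|^2$.
\item[(c)] $\Gamma$ has a conjunctive section if and only if it has a fork.
\end{itemize}
In each case the configuration can be chosen on a set generated by three elements.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{triangleLemma}--\ref{converseLemma} with (K3).
\end{proof}

\begin{theorem}\label{mainTheorem}
For a second order language $\Gamma$ with constants on a finite set, the following are equivalent.
\begin{enumerate}
\item $\CSP(\Gamma)$ has bounded width.
\item Path consistency decides all instances over the definable unary and binary relations.
\item Path consistency decides all such instances with four variables.
\item $\Gamma$ has no diamond.
\item $\Gamma$ has no triangle and no net.
\end{enumerate}
\end{theorem}
\begin{proof}
By (K2), condition 1 implies 2. It also implies 4, since a diamond violates the law stated in (K2). Clearly 2 implies 3. By Lemma~\ref{fourLemma}, each of 3 and 4 implies 5. Finally, if 5 holds, then Theorem~\ref{localTheorem} excludes trivial and affine sections, and (K2) gives 1.
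\end{proof}

For an idempotent operator $p$, let $\Gamma_p$ be the language of all unary and binary relations preserved by $p$. It has constants and contains all of its definable unary and binary relations. Hence for $\Gamma_p$, and for $Y\subseteq X$ or $Y\subseteq X^2$, the set $\gen Y$ is simply the closure of $Y$ under $p$.

\begin{theorem}\label{maltsevTheorem}
Let a second order language $\Gamma$ with constants on a finite set have a Maltsev polymorphism $p$. Then $\Gamma$ has a majority polymorphism if and only if it has no net. If $\Gamma_p$ has no net, then a majority polymorphism of $\Gamma_p$ can be computed from the table of $p$ in polynomial time.
\end{theorem}
\begin{proof}
A majority operator $f$ on a nonzero abelian group is not additive, since additivity would give
$$q=f(q,0,0)+f(0,q,0)+f(0,0,q)=0.$$
By Lemma~\ref{converseLemma}, a net therefore excludes a majority polymorphism.

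Suppose that there is no net. There is no triangle either, since $p$ cannot induce a projection. By Theorem~\ref{mainTheorem} there is no diamond. The definable equivalence relations on a definable set permute because of $p$, so they form a modular lattice. A modular lattice without a diamond is distributive (see \cite{bs} for these facts).

It follows that pairwise intersecting classes of such relations $\theta_1,\dots,\theta_n$ have a common element. Indeed, by induction let $b$ lie in the first $n-1$ classes, and let $c$ lie in the last. Then
$$(b,c)\in\bigcap_{i<n}(\theta_i\vee\theta_n)=\Bigl(\bigcap_{i<n}\theta_i\Bigr)\circ\theta_n,$$
and the intermediate element of this composition lies in all $n$ classes.

For triples $\sigma,\tau\in X^3$ put
$$R_{\sigma\tau}=\gen{(\sigma_1,\tau_1),(\sigma_2,\tau_2),(\sigma_3,\tau_3)}.$$
This is the set of pairs $(f(\sigma),f(\tau))$ for ternary polymorphisms $f$. Since $\Gamma$ is of second order, an operator $p':X^3\to X$ is a polymorphism provided that
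\begin{equation}\label{majorityEq}
(p'(\sigma),p'(\tau))\in R_{\sigma\tau}\quad\text{for all }\sigma,\tau.
\end{equation}
On triples with a repeated entry, let $p'$ return that entry. Two such triples have their repeated entries in a common position, so (\ref{majorityEq}) holds for them.

Treat the remaining triples $\tau$ one at a time. For each $\sigma$ already treated, put
$$E_\sigma=\{b:(p'(\sigma),b)\in R_{\sigma\tau}\}.$$
If $(a,b),(a',b),(a',b')\in R_{\sigma\tau}$, then applying $p$ gives $(a,b')\in R_{\sigma\tau}$. Thus having a common left neighbour in $R_{\sigma\tau}$ is a definable equivalence relation on $\gen{\tau_1,\tau_2,\tau_3}$, and $E_\sigma$ is one of its classes.

For treated $\sigma,\sigma'$, condition (\ref{majorityEq}) gives a polymorphism $f$ that agrees with $p'$ on both. Then $f(\tau)\in E_\sigma\cap E_{\sigma'}$. So all the classes $E_\sigma$ have a common element. Taking it as $p'(\tau)$ maintains (\ref{majorityEq}), and the process ends with a majority polymorphism.

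For $\Gamma=\Gamma_p$ the construction needs only the $|X|^6$ relations $R_{\sigma\tau}$. Each is the closure of three pairs under $p$.
\end{proof}

\section{Consequences}

\begin{corollary}\label{conservativeCorollary}
Let $\Gamma$ be a second order language with constants, and suppose that $\Gamma$ is $3$-conservative or that $|X|\le3$. Then either path consistency decides $\CSP(\Gamma)$, or the disequality relation on some three-element subset is definable. If $\Gamma$ has a Maltsev polymorphism, then it has a majority polymorphism.
\end{corollary}
\begin{proof}
Here three elements generate a set of size at most three, whereas a net needs at least four elements. By Theorem~\ref{localTheorem} there is no affine section, and a trivial section gives a triangle with one-element blocks. The first claim now follows from (K2). A Maltsev polymorphism excludes trivial sections, so the second follows from Theorems~\ref{mainTheorem} and~\ref{maltsevTheorem}.
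\end{proof}

This contains the theorems of \cite{vod} and \cite{kazda}. The next corollary recognizes all idempotent operators that guarantee success of the simple algorithm on second order problems. Note that $\Gamma_p$ may have exponentially many relations.

\begin{corollary}
Given the table of an idempotent operator $p$ of any arity, one can determine in polynomial time whether path consistency decides $\CSP(\Gamma_p)$.
\end{corollary}
\begin{proof}
For each $a_1,a_2,a_3\in X$ compute $B=\gen{a_1,a_2,a_3}$. By iterated closure, compute the least triple of $p$-invariant equivalence relations $\alpha_1,\alpha_2,\alpha_3$ on $B$ such that
$$(a_j,a_k)\in\alpha_i\quad\text{and}\quad\alpha_j\cap\alpha_k\subseteq\alpha_i\qquad\text{whenever }\{i,j,k\}=\{1,2,3\}.$$
Accept if $\alpha_1=\alpha_2=\alpha_3=B^2$ for every choice of $a_1,a_2,a_3$.

The pairwise intersections of the $\alpha_i$ coincide. Each pairwise join is $B^2$, because it has a closed class containing all three generators. If two of the $\alpha_i$ are equal, then all three therefore equal $B^2$. So a rejection exhibits a diamond, and path consistency fails by Theorem~\ref{mainTheorem}.

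Conversely, suppose that path consistency fails. By (K2), Lemma~\ref{triangleLemma} or Lemma~\ref{netLemma} applies and supplies generators $a_1,a_2,a_3$. The corresponding diamond of Lemma~\ref{fourLemma} satisfies the displayed conditions. Its members differ from $B^2$, so the test rejects.
\end{proof}

Lasota \cite{lasota} characterized bounded width for coset languages by a Helly property. For the language of all second order coset constraints, the criterion becomes a property of the group.

\begin{corollary}
Let $G$ be a finite group. The language of all cosets of subgroups of $G$ and of $G^2$ has a majority polymorphism if and only if all Sylow subgroups of $G$ are cyclic.
\end{corollary}
\begin{proof}
Apart from empty relations, this language is $\Gamma_p$ for $p(a,b,c)=ab^{-1}c$. A noncyclic Sylow $q$-subgroup maps homomorphically onto $\mathbb Z_q^2$, which gives a net on it.

Conversely, let $g=(g_1,g_2,g_3)$ be a net over $Q$ on a coset $aH$. The operator induced by $p$ is additive and Maltsev, so it is $q_1-q_2+q_3$. Therefore $b\mapsto g(ab)-g(a)$ is a homomorphism from $H$ onto a copy of $Q^2$. The group $Q^2$ has a noncyclic Sylow subgroup, and hence so does $G$. Now apply Theorem~\ref{maltsevTheorem}.
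\end{proof}

A triangle represents a colour by a single variable. This gives a lower bound for every intractable digraph homomorphism problem. Bounds of this kind for undirected graphs are studied in \cite{or}.

\begin{corollary}
Assume the Strong Exponential Time Hypothesis. Let $\Gamma$ be a second order language on a finite set, with or without constants, such that $\CSP(\Gamma)$ is not in P. Then for no $\varepsilon>0$ can instances with $n$ variables, given with a path decomposition of width $w$, be solved in time $(3-\varepsilon)^wn^{O(1)}$.
\end{corollary}
\begin{proof}
The statement holds for $3$-colouring \cite{lms}. Replace $\Gamma$ by its core. This does not change the problem, and makes all unary polymorphisms automorphisms. By Theorem~\ref{localTheorem}, the core with constants added has a triangle. Given a graph, put a copy of the definition of the triangle relation on each edge. The resulting instance is satisfiable exactly when the graph is $3$-colourable.

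Remove equalities by identifying variables. To remove constants, add a variable $z_a$ for each element $a$, together with all constraints of $\Gamma$ satisfied by the assignment $z_a=a$. Identify with $z_a$ every variable constrained to equal $a$. A solution restricts to an automorphism on the variables $z_a$, and composing with its inverse restores the constants. So satisfiability is unchanged.

Put the $z_a$ in every bag of a path decomposition of the graph. For each edge, duplicate a bag containing it and add the auxiliary variables of that edge to the copy. The width grows by a constant that depends only on $\Gamma$.
\end{proof}

The base $3$ cannot be increased, since $3$-colouring is solvable in time $3^wn^{O(1)}$.

Kazda \cite[Section 5]{kazda} asked whether $2$-conservativity is enough for his theorem when the language has a single binary relation. The following example shows that it is not. So three generators in Theorem~\ref{localTheorem} are necessary even for digraphs. The zigzag paths come from \cite{bdjn}.

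\begin{proposition}
There is a $2$-conservative second order language with one binary relation that has a net and also has a polymorphism $f$ with $f(a,a,b)=f(a,b,a)=f(b,a,a)$ for all $a,b$. Its CSP is in P and does not have bounded width.
\end{proposition}
\begin{proof}
Let $P=\mathbb Z_2^2=\{0,d_1,d_2,d_3\}$. For $\delta\in P$ we build an oriented path $Z_\delta$ through vertices $v_0,\dots,v_5$, where $v_i$ has level $i$ and every arc raises the level by one. It has the arcs $v_0\to v_1$ and $v_4\to v_5$. For $i=1,2,3$ it has the arc $v_i\to v_{i+1}$ if $\delta\in\{0,d_i\}$, and otherwise a zigzag
$$v_i\to w_i\leftarrow w'_i\to v_{i+1}.$$
Thus the following holds for $i=1,2,3$.
\begin{itemize}
\item[$(*)$] $Z_\delta$ contains a directed path from level $i-1$ to level $i+2$ if and only if $\delta\in\{0,d_i\}$.
\end{itemize}
The digraph $H$ has a copy of $P$ at level $0$ and another at level $5$. For each $\pi=(a,c)\in P^2$ it has a copy $H_\pi$ of $Z_{a+c}$ from $a$ at level $0$ to $c$ at level $5$. These paths have disjoint interiors. The language consists of the arc relation of $H$ and all sets of one or two vertices.

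A homomorphism $Z_{d_i}\to H$ preserves levels and so stays in one $H_\pi$. The path $Z_{d_i}$ maps to itself and to $Z_0$, and by $(*)$ to no other $Z_\delta$. Its two ends therefore define the relation $a+c\in\{0,d_i\}$ between levels $0$ and $5$. Composing this relation with its converse defines congruence modulo $\{0,d_i\}$ on level $0$. These three equivalence relations are the kernels of a net over $\mathbb Z_2$.

For $\pi_1,\pi_2,\pi_3\in P^2$, let $G$ be the subgraph of $H_{\pi_1}\times H_{\pi_2}\times H_{\pi_3}$ induced by the triples whose entries have equal levels. We choose a level-preserving homomorphism $G\to H_{\pi_1+\pi_2+\pi_3}$ as follows.
\begin{itemize}
\item If all $\pi_j$ are equal, return the entry nearest to $v_0$ along the path. This operator preserves the arcs of any oriented path.
\item If exactly two $\pi_j$ are equal, return the entry from the remaining path.
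\item Otherwise send a triple of level $i$ to $v_i$, with two exceptions. If it has no outgoing arc and the target contains $w_{i-1}$, send it there. Failing that, if it has no incoming arc and the target contains $w'_i$, send it there.
\end{itemize}
In the last case an arc can be violated only if it is sent to $(v_i,v_{i+1})$ across a zigzag. Such an arc is the middle of a directed path of three arcs in $G$. By $(*)$, all three factors then have their parameter $\delta$ in $\{0,d_i\}$. So does the target, which therefore has no zigzag there.

On levels $0$ and $5$ all these maps equal the sum of the three arguments. So together they define $f$ on the triples of equal levels. On any other triple let $f$ return the first argument of lowest level. Then $f$ preserves the arcs of $H$. In every case the values $f(a,a,b)$, $f(a,b,a)$, $f(b,a,a)$ coincide and belong to $\{a,b\}$. Thus $f$ is a polymorphism that cannot induce a projection. The last claim follows from (K3) and Theorem~\ref{mainTheorem}.
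\end{proof}

\end{document}
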